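# Denotational Equality in ω-Diffeological Spaces: Analytical Hardness and the Failure of Full Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** ω-diffeological spaces give a semantics to higher-order differentiable programs with recursion. We ask how complicated the induced equality of programs is, and whether enlarging the language can turn it into a contextual equivalence. We first show that the order structure of the model is redundant: at all closed types, including recursive ones, the diffeology determines the order and smooth maps are ω-continuous. Next, we show that for each $n\ge 2$ denotational equality is $\Pi^1_n$-hard at a simple type of order $n+1$. This holds already for recursive programs whose only numerical primitives are rational constants, the field operations and the sign test. In particular, if ZFC is consistent, some equation between two such programs is independent of it. Finally, we add all smooth partial operations on real numbers and any countable family of constants of any types. The model is then fully abstract at simple types of order at most two, but never at all types of order three. The key step is to express a universal quantifier over one type as the smoothness of a single germ at the next type.

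## 1 Introduction

Compilers for differentiable programming rewrite code before and after Automatic Differentiation (AD), and a denotational semantics tells us which rewrites are safe. For higher-order programs, Huot, Staton and Vákár [HSV20] interpret types as diffeological spaces. Vákár [Vák20] extends this semantics to real conditionals and recursion. He adds a partiality monad and a compatible ω-cpo structure, obtaining the category $\omega\mathbf{Diff}$ of ω-diffeological spaces. He proves forward-mode AD correct in this model and observes that, by adequacy, equal denotations imply contextual equivalence.

In this paper we study the equations themselves. *How hard is it to tell whether two programs have the same denotation in $\omega\mathbf{Diff}$? Is there a reasonable larger language in which this is exactly contextual equivalence?*

Classical domain theory suggests mild answers. In Scott's model of PCF, equality of programs is arithmetical, because the finite approximations of a program can be enumerated. That model is not fully abstract, but adding one parallel operation makes it so [Plo77]. The smooth model visibly contains further undefinable elements, such as differentiation and integration. One might hope that adding a few of those would again suffice.

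We show that neither expectation is met. Denotational equality in $\omega\mathbf{Diff}$ is hard for every level of the analytical hierarchy. No countable family of new constants gives full abstraction, even together with all smooth partial operations on the reals.

On the way we settle a more basic question. The order structure was introduced in [Vák20, Sec. 2] because plain diffeological spaces seemed unable to interpret recursion. We show that they can interpret it: on the spaces denoted by types, smoothness implies ω-continuity.

## 2 Key Ideas

We summarize the results and the constructions behind them. Precise definitions follow in Sec. 3.

The partiality monad puts an increasing chain $x_0\le x_1\le\cdots$ of partial maps on a single smooth curve. The curve takes the value $x_n$ for $\frac1{n+1}\le|t|<\frac1n$, and takes the least upper bound (lub) at $t=0$. Smooth maps have to respect such curves.

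**Theorem (Automatic continuity, Thm. 4.4).** *For all closed types $\sigma,\tau$, every smooth map $[\![\sigma]\!]\to[\![\tau]\!]_\bot$ is ω-continuous.*

To construct an element of the model we therefore need only check smoothness. Smoothness turns out to be a very expressive condition. For bounded $a_j$ and sufficiently small $c_j>0$, the function
$$t\mapsto\sum_{j}c_j\,(t^2+a_j^2)^{(2j+1)/4}$$
is smooth near $0$ exactly when no $a_j$ vanishes. Now let $a_j$ depend on a higher-order argument $y$, and vanish when the values of $y$ on a countable set of test points lie in a given closed set. The sum defines a smooth functional if no $y$ satisfies these constraints. If suitable solutions $y$ accumulate at a base point, no functional defined at that point can agree with the sum. So the *non-existence* of elements of one type becomes the *existence* of an element of the next type. Iterating this step alternates quantifiers.

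**Theorem (Hardness, Thm. 7.3 and Cor. 7.4).** *For each $n\ge2$ there is a simple type of order $n+1$ at which denotational equality of closed programs with rational constants is $\Pi^1_n$-hard.*

The difficulty lies in partiality. A functional defined at a base point may be defined only on a small, unknown neighbourhood of it. Sec. 5 handles this by constructing a shrinking sequence of balls at each type in our tower. Every functional defined at the base point is defined and continuous on one of these balls. Within them, polynomial programs suffice as test points.

Finally, with countably many constants, the existence of a separating context is an analytic condition on a real parameter. By the hardness theorem, difference of denotations need not be.

**Theorem (No full abstraction, Thm. 8.1).** *Extend the language by any smooth partial operations on reals and by countably many constants. Then two programs of order three have different denotations, although no context separates them.*

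## 3 The Language and Its Semantics

### 3.1 A call-by-value language with recursion

Let $\mathcal L$ be the fine-grain call-by-value language of [Vák20], with types
$$\tau,\sigma::=\mathbf{real}\mid\mathbf 0\mid\mathbf 1\mid\tau+\sigma\mid\tau*\sigma\mid\tau\to\sigma\mid\alpha\mid\mu\alpha.\tau .$$
It has a constant for each real number, the operations $+,-,*,/$, and the test $\mathbf{sign}$, which diverges at $0$. Term recursion and the type $\mathbf{nat}=\mu\alpha.\mathbf 1+\alpha$ are definable. We write $t;s$ for sequencing that discards the result of $t$.

A term is *rational* if all its real constants are rational. A type is *simple* if it contains neither $\mu$ nor type variables. The *order* of $\mathbf{real}$, $\mathbf 0$ and $\mathbf 1$ is $0$. Sums and products take the maximum of the orders, and $\operatorname{ord}(\sigma\to\tau)=\max(\operatorname{ord}\sigma+1,\operatorname{ord}\tau)$.

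### 3.2 ω-diffeological spaces

A *diffeological space* is a set $X$ with a family of maps $U\to X$, called *plots*, where $U$ ranges over open subsets of Euclidean spaces. Plots include the constant maps and are closed under smooth reparametrization and gluing. A map is *smooth* if it sends plots to plots. A subset is *D-open* if its preimage under each plot is open [CSW14].

An *ω-diffeological space* (ω-ds) also carries an ω-cpo structure, such that pointwise lubs of ω-chains of plots are plots. The morphisms of $\omega\mathbf{Diff}$ are the smooth ω-continuous maps. We use the following facts from [Vák20].

- $\omega\mathbf{Diff}$ is bicartesian closed. Products and coproducts carry the usual diffeologies and orders. The exponential $Y^X$ is ordered pointwise, and its plots are the curried morphisms $U\times X\to Y$, with $U$ discretely ordered.
- The lift $X_\bot$ has a new least element. A map $p:U\to X_\bot$ is a plot if $p^{-1}(X)$ is open and $p$ restricts to a plot of $X$ there.
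- $[\![\mathbf{real}]\!]$ is $\mathbb R$ with the discrete order, and $[\![\sigma\to\tau]\!]=([\![\tau]\!]_\bot)^{[\![\sigma]\!]}$. Terms denote morphisms.
- $[\![\mu\alpha.\tau]\!]$ is the bilimit $D$ of spaces $D_i$, where $D_0=\emptyset$ and $D_{i+1}$ interprets $\tau$ with $D_i$ for $\alpha$. In particular, there are morphisms $e_i:(D_i)_\bot\to D_\bot$ and $\pi_i:D_\bot\to(D_i)_\bot$ such that the $e_i\circ\pi_i$ form a chain whose lub is the identity.

As usual for such minimal solutions [Pit96], term recursion denotes least fixed points and $\mathbf{nat}$ denotes the discrete space $\mathbb N$. We regard maps into $Y_\bot$ as partial maps, and write $f(x){\downarrow}$ for $f(x)\ne\bot$.

### 3.3 Full abstraction

An *extension* of $\mathcal L$ adds *operations*, which denote smooth partial functions $\mathbb R^k\rightharpoonup\mathbb R$ with open domain, and *constants* of closed types, which denote arbitrary elements of the model.

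A closed context $C$ of type $\mathbf{real}$ *separates* closed values $\mathsf v,\mathsf w$ if $[\![C[\mathsf v]]\!]\neq[\![C[\mathsf w]]\!]$. For any operational semantics for which the model is sound and adequate, this is contextual inequivalence. The model is *fully abstract at $\tau$* if any two closed values of type $\tau$ with different denotations are separated.

## 4 Automatic Continuity

### 4.1 Chains as curves

For $t\in\mathbb R$, let $\nu(t)$ be the number of integers $n\ge1$ with $|t|<1/n$. Then $\nu(0)=\infty$, and each set $\{\nu\ge n\}$ is open. Given a chain of plots $p_n:U\to X$ with lub $p_\infty$, its *splice* is
$$\mathbb R\times U\to X,\qquad (t,u)\mapsto p_{\nu(t)}(u).$$

**Definition 4.1.** An ω-ds is *smoothly ordered* if

1. the splice of every chain of plots is a plot;
2. whenever $x\not\le y$, some D-open set contains $x$ but not $y$.

**Lemma 4.2.** *In a smoothly ordered space, $x\le y$ holds iff every D-open set containing $x$ contains $y$. Every smooth map between smoothly ordered spaces is ω-continuous.*

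*Proof.* Let $W$ be D-open, $x\in W$ and $x\le y$. Splicing $x,y,y,\dots$ gives a curve equal to $y$ on $(-1,1)$ and to $x$ elsewhere. The preimage of $W$ is open and contains $1$, so $y\in W$. Together with (2), this proves the first claim.

If $\bigvee_n x_n\in W$, the splice of $(x_n)$ lies in $W$ near $0$. Hence some $x_n$ lies in $W$.

Now let $f$ be smooth. Preimages of D-open sets are D-open, so $f$ is monotone. A D-open set containing $f(\bigvee x_n)$ contains some $f(x_n)$, and hence contains $\bigvee f(x_n)$. Thus $f(\bigvee x_n)\le\bigvee f(x_n)$. The converse inequality follows from monotonicity. ∎

### 4.2 All types are smoothly ordered

**Lemma 4.3.** *Discretely ordered manifolds are smoothly ordered. Smoothly ordered spaces are closed under finite products, finite coproducts, lifting and bilimits. If $Y$ is smoothly ordered, so is $Y^X$.*

*Proof.* In a manifold, chains are constant and points are closed. Products are treated componentwise. In a coproduct, comparable elements lie in the same D-open summand, so both conditions reduce to the summands.

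*Lifting.* Let $p_n:U\to X_\bot$ be a chain of plots with domains $V_n$. Its splice has the open domain $\bigcup_n\{\nu\ge n\}\times V_n$. On the $n$-th of these sets it agrees with the splice of the chain $(p_{\max(m,n)}|_{V_n})_m$ in $X$. This gives (1). Condition (2) holds because D-open subsets of $X$, including $X$ itself, are D-open in $X_\bot$.

*Exponentials.* Let $p_n:U\to Y^X$ be a chain of plots. The map $(t,u,x)\mapsto p_{\nu(t)}(u)(x)$ is ω-continuous, since $(t,u)$ is constant along chains. Let $s\mapsto(t(s),u(s),x(s))$ be a plot. The maps $q_n(s)=p_n(u(s))(x(s))$ form a chain of plots of $Y$. So $s\mapsto q_{\nu(t(s))}(s)$ is a plot, being a reparametrization of their splice. This gives (1). For (2), pull back D-open sets along evaluation maps.

*Bilimits.* Let $q$ be the splice of a chain of plots of $D$. By ω-continuity, $\pi_i\circ q$ is the splice of a chain of plots of $(D_i)_\bot$, so it is a plot. Hence $q=\bigvee_i e_i\circ\pi_i\circ q$ is a plot of $D_\bot$. It is total, so it is a plot of $D$. If $x\not\le y$, then $\pi_ix\not\le\pi_iy$ for some $i$, and we pull back a D-open set along $\pi_i$. ∎

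**Theorem 4.4 (Automatic continuity).** *Let $\sigma,\tau$ be closed types. The order of $[\![\tau]\!]$ is the specialization order of its D-topology. Every smooth map $[\![\sigma]\!]\to[\![\tau]\!]_\bot$ is ω-continuous. As a diffeological space, $[\![\sigma\to\tau]\!]$ is the exponential computed in plain diffeological spaces.*

*Proof.* By induction on types and Lem. 4.3, a type denotes a smoothly ordered space whenever its variables do, in both variances. Apply Lem. 4.2. For the last claim, apply it also to maps out of $U\times[\![\sigma]\!]$. ∎

## 5 The Local Structure of Smooth Functionals

### 5.1 Preliminaries

*A tower of types.* Put $\xi_0=\mathbf 1$ and $\xi_{n+1}=(\mathbf{real}*\xi_n)\to\mathbf{real}$. Write
$$X_n=[\![\xi_n]\!],\qquad Z_n=\mathbb R\times X_n .$$
So $X_0=\{*\}$. By Thm. 4.4, $X_{n+1}$ consists of all partial functions $Z_n\rightharpoonup\mathbb R$ that, along each plot, have an open domain and are smooth on it. They are ordered by extension. We often use monotonicity in the following form: if $Y(z){\downarrow}$ and $z\le z'$, then $Y(z')=Y(z)$.

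Linear combinations in $Z_n$ are formed pointwise, on the intersection of the domains involved. The map $(z,z',\lambda)\mapsto z+\lambda z'$ is smooth.

*Base points.* Put $\Omega_0=X_0$ and $o_0=(0,*)$. Inductively, put
$$\Omega_{n+1}=\{Y\in X_{n+1}\mid Y(o_n){\downarrow}\},\qquad o_{n+1}=(0,\,0|_{\mathbb R\times\Omega_n})\in Z_{n+1}.$$
Here $0|_{\mathbb R\times\Omega_n}$ is the zero function with the indicated domain. Each $\Omega_n$ is D-open. Each $o_n$ is definable: for $n\ge1$, this zero function is $\lambda\langle t,y\rangle.\,y\,o_{n-1};\mathbf{return}\,0$.

### 5.2 Small balls

Let $\epsilon_k=2^{-k^2}$ for $k\ge1$. We define gauges $|\cdot|_k$ and balls $S_{n,k}\subseteq Z_n$ by induction on $n$, starting from $S_{-1,k}=\emptyset$ and $|{*}|_k=0$.

**Definition 5.1.** Let $n\ge0$.

- Put $|(t,y)|_k=\max(|t|,|y|_k)$ and $S_{n,k}=\{z\in Z_n: |z|_k\le\epsilon_k\}$.
- A plot $q=(t,y):V\to Z_n$ is *$(r,k)$-bounded* if each $y(u)$ is defined on $S_{n-1,k}$, and the functions $t(u)$ and $y(u)(z)$, for $z\in S_{n-1,k}$, have all partial derivatives of orders $0,\dots,r$ bounded in absolute value by $k$ on $V$.
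- For $\Psi\in X_{n+1}$, let $|\Psi|_k$ be the supremum of the absolute values of the partial derivatives of $\Psi\circ q$ of orders $0,\dots,r$. The supremum ranges over all $r\le k$ and all $(r,k)$-bounded plots $q$ of $Z_n$. It is $\infty$ if some such $\Psi\circ q$ is not total.

**Lemma 5.2.**

1. *Every $(r,k)$-bounded plot is $(r,k+1)$-bounded. Also $|\cdot|_k\le|\cdot|_{k+1}$ and $S_{n,k+1}\subseteq S_{n,k}$.*
2. *We have $o_n\in S_{n,k}$, and $(r,k)$-bounded plots of $Z_n$ take values in $\mathbb R\times\Omega_n$.*
3. *If $\Psi\in X_{n+1}$ and $|\Psi|_k<\infty$, then $\Psi$ is defined on $S_{n,1}$ and bounded there by $|\Psi|_k$.*

*Proof.* We use induction on $n$. In (1), the inclusion of balls at level $n-1$ gives the claim about plots of $Z_n$. That gives the inequality on $X_{n+1}$, and so the inclusion at level $n+1$.

Claim (2) is clear for $n=0$. Assume it for $n$. Then $|o_{n+1}|_k=0$. The functions along a bounded plot of $Z_{n+1}$ are defined at $o_n$, so they lie in $\Omega_{n+1}$.

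For (3), it suffices that the constant plot at any $(t,y)\in S_{n,1}$ is $(0,k)$-bounded. We have $|t|\le1$. If $n\ge1$, then (3) at level $n-1$ shows that $y$ is defined and bounded by $1$ on $S_{n-1,1}\supseteq S_{n-1,k}$. ∎

The next lemma is a higher-type, partial version of the special curve lemma of [KM97, Sec. 2].

**Lemma 5.3.** *For every $n\ge0$:*

- *$(a_n)$ Let $q$ be a plot of $Z_n$ with $q(u_0)\in\mathbb R\times\Omega_n$, and let $r\ge0$. On some neighbourhood of $u_0$, the plot $q$ is $(r,k)$-bounded for some $k\ge r$.*
- *$(b_n)$ Given $z_k\in S_{n,k}$ for all $k\ge1$, there is a plot $\gamma:\mathbb R\to Z_n$ with $\gamma(0)=o_n$ and $\gamma(2^{-k})\le z_k$ for all $k$.*

*Proof.* Fix a smooth $\phi$ supported in $[\frac34,\frac54]$ with $\phi(1)=1$. Put $\phi_k(s)=\phi(2^ks)$. It is supported in $J_k=2^{-k}[\frac34,\frac54]$, and these intervals are disjoint. For every $r$,
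$$\sum_k\epsilon_k\|\phi_k\|_{C^r}<\infty. \tag{5.1}$$
Statement $(a_0)$ is clear. For $(b_0)$, write $z_k=(t_k,*)$ and take the curve $\sum_k\phi_k(s)t_k$.

*$(b_n)$ implies $(a_{n+1})$.* Let $q=(t,y)$, and suppose that for no $k\ge r$ is $q$ $(r,k)$-bounded on the ball of radius $1/k$ about $u_0$. The derivatives of $t$ are locally bounded. So for large $k$ there are $u_k$ in that ball and $z_k\in S_{n,k}$ such that $u\mapsto y(u)(z_k)$ is undefined at $u_k$, or has a derivative of order at most $r$ exceeding $k$ in absolute value there. Put $z_k=o_n$ for the remaining $k$, and take $\gamma$ from $(b_n)$.

The smooth partial function $F(u,s)=y(u)(\gamma(s))$ is defined at $(u_0,0)$. Hence it is defined, with bounded derivatives up to order $r$, on a neighbourhood $V\times(-\delta,\delta)$ of that point. For large $k$, monotonicity gives $y(u)(z_k)=F(u,2^{-k})$ on $V$. This is a contradiction.

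*$(a_n)$ implies $(b_{n+1})$.* Write $z_k=(t_k,\Psi_k)$ and treat the $t_k$ as before. For $z\in\mathbb R\times\Omega_n$, put
$$\Gamma(s)(z)=\begin{cases}\phi_k(s)\Psi_k(z)&s\in J_k,\\0&s\notin\bigcup_kJ_k,\end{cases}$$
where the first case is defined iff $\Psi_k(z){\downarrow}$. For other $z$, leave it undefined. Then $\Gamma(0)=0|_{\mathbb R\times\Omega_n}$ and $\Gamma(2^{-k})\le\Psi_k$.

Let $q$ be a plot of $Z_n$, and suppose that $\Gamma(s_0)(q(u_0)){\downarrow}$. It suffices to show, for each $r$, that $\Gamma(s)(q(u))$ is defined and $C^r$ near $(s_0,u_0)$. This is clear if $s_0\ne0$, as at most one $J_k$ is involved.

If $s_0=0$, choose $V\ni u_0$ and $k_0\ge r$ such that $q|_V$ is $(r,k_0)$-bounded. For $k\ge k_0$, the function $\Psi_k\circ q$ is total on $V$, with derivatives up to order $r$ bounded by $\epsilon_k$. For small $s$ and $u\in V$ we therefore have
$$\Gamma(s)(q(u))=\sum_{k\ge k_0}\phi_k(s)\Psi_k(q(u)).$$
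This series converges in $C^r$ by (5.1). ∎

**Lemma 5.4.** *Let $Y\in\Omega_{n+1}$. For all large $k$, the functional $Y$ is defined on $S_{n,k}$, and $Y(z_m)\to Y(z)$ whenever $z_m,z\in S_{n,k}$ and $|z_m-z|_k\to0$.*

*Proof.* We claim that for some $k$, all $a,b\in S_{n,k}$ and all $\lambda\in[0,1]$, both $Y(a)$ and $Y(a+\lambda b)$ are defined and
$$|Y(a+\lambda b)-Y(a)|\le k\lambda. \tag{5.2}$$
Otherwise, choose a counterexample $a_k,b_k,\lambda_k$ for each $k$. Let $\gamma,\gamma'$ be the curves that Lem. 5.3 gives for $(a_k)$ and $(b_k)$. Since $o_n+\lambda o_n=o_n$, the function
$$F(s,\lambda)=Y(\gamma(s)+\lambda\gamma'(s))$$
is defined and smooth near the compact set $\{0\}\times[0,1]$. So $\partial_\lambda F$ is bounded on some $[-\delta,\delta]\times[0,1]$. For large $k$, monotonicity gives $Y(a_k+\lambda b_k)=F(2^{-k},\lambda)$ and $Y(a_k)=F(2^{-k},0)$. The mean value theorem now contradicts the choice of counterexamples.

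Fix such a $k$, and let $0<\lambda\le1$. For large $m$, the element $b=(z_m-z)/\lambda$ lies in $S_{n,k}$, and $z+\lambda b\le z_m$. So (5.2) gives $|Y(z_m)-Y(z)|\le k\lambda$. This proves convergence. The conclusion passes to larger $k$ by Lem. 5.2(1). ∎

### 5.3 Polynomial test points

Let $f$ be a $C^k$ function of finitely many real variables. Put
$$\|f\|_k=k^{2k}\max_{0\le l\le k}\ \sup_x\sum_{i_1,\dots,i_l}|\partial_{i_1}\cdots\partial_{i_l}f(x)|,$$
where all coordinates of $x$ range over $[-k,k]$. This quantity increases with $k$ and is unaffected by unused variables. We will use the following estimate.

> **(CR)** Let $r\le k$. If the coordinates of $x(u)$ are smooth, with derivatives of orders $0,\dots,r$ bounded by $k$, then those derivatives of $f(x(u))$ are bounded by $\|f\|_k$.

Indeed, the chain rule writes each such derivative as a sum over at most $k^k$ set partitions. Each summand is bounded by $k^k$ times one of the sums in the definition.

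Put $P_{-1,k}=\emptyset$. The only *$k$-polynomial* in $X_0$ is $*$. A *$k$-polynomial* in $X_{n+1}$ is a functional
$$(t,y)\mapsto R(t,y(p_1),\dots,y(p_m)),$$
where $p_1,\dots,p_m\in P_{n-1,k}$ and $R$ is a polynomial over $\mathbb Q$ with $\|R\|_k<\epsilon_k$. It is defined when all the $y(p_i)$ are. The set $P_{n,k}$ of *test points* consists of the pairs $(t,y)$ with $t$ rational, $|t|<\epsilon_k$, and $y$ a $k$-polynomial in $X_n$. By induction and (CR),
$$P_{n,k+1}\subseteq P_{n,k}\subseteq S_{n,k}.$$

When we use test points as indices, we mean their finite descriptions. Membership in $P_{n,k}$ is then decidable, because $\|R\|_k<\epsilon_k$ is a first-order statement about the real field. By induction on $n$, a rational program of type $\mathbf{nat}\to\mathbf{real}*\xi_n$ sends each description to the point it describes.

The *trace* of $y\in X_n$ is the partial tuple $\operatorname{tr}y=(y(p))_{p\in P_{n-1,1}}$. If $|y|_k\le\epsilon_k$ for some $k$, the trace is total, with entries in $[-1,1]$, by Lem. 5.2(3). If $y$ is a $k$-polynomial, the entries are rational and can be computed from the descriptions.

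We call $y\in X_n$ *$k$-approximable* if $|y|_k\le\epsilon_k$ and $|y_m-y|_k\to0$ for some sequence of $k$-polynomials $y_m$. By Lem. 5.2, such a $y$ lies in $\Omega_n$.

## 6 Smoothness as a Quantifier

### 6.1 Preliminaries

*Computability.* Computing a real number means computing arbitrarily good rational approximations to it. We use the standard fact that the maximum of a computable function on a compact rational box is uniformly computable [Wei00].

*Closed sets.* A *box* in $\mathbb R^I$ confines finitely many coordinates to bounded open intervals with rational endpoints. A *presentation* of a closed set $K$ is a sequence listing exactly the boxes whose closures miss $K$. We allow $\emptyset$ as a padding entry. If $I$ is empty, $\mathbb R^I$ is a point and is its own only box.

Let $I=P_{n-1,j}$. An element $y\in X_n$ *lies in* a box if it is defined at the constrained coordinates and takes values in the given intervals there. It *escapes* $K$ if it lies in a box whose closure misses $K$.

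*Tables.* A *table* for $X_{n+1}$ is a family of functions $v_k:P_{n,k}\to\mathbb R$, for $k\ge1$.

- It is *realized* if each $v_k$ is the restriction of a $k$-approximable element of $X_{n+1}$.
- It is *refuted* if, for each $k$ and each $Y\in\Omega_{n+1}$, there is $p\in P_{n,k}$ with $Y(p){\downarrow}$ and $Y(p)\ne v_k(p)$.

### 6.2 From closed sets to tables

**Proposition 6.1.** *Fix $n\ge0$. From presentations of closed sets $K_j\subseteq\mathbb R^{P_{n-1,j}}$, for $j\ge1$, one can compute a table for $X_{n+1}$ with the following properties.*

- *(a) If every $y\in\Omega_n$ escapes every $K_j$, the table is realized.*
- *(b) If, for all large $j$, the set $K_j$ contains the restriction of a $j$-approximable element of $X_n$, the table is refuted.*

*Proof.* **Construction.** Fix $j$ and let $O_0,O_1,\dots$ present $K_j$. Let $O_m'$ be the box concentric with $O_m$ whose sides are half as long. The $O'_m$ cover the complement of $K_j$.

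By rescaling a fixed bump function with computable derivatives, we obtain smooth functions $\chi_m$ of the constrained coordinates of $O_m$. They take values in $[0,1]$, vanish outside $O_m$, and equal $1$ on $O_m'$. For padding entries we take $\chi_m=0$ and $O'_m=\emptyset$. Put
$$\theta_m=\chi_m\prod_{i<m}(1-\chi_i),\qquad \eta_j=2^{-j-2}\epsilon_j,\qquad g_j(t,a)=c_j(t^2+a^2)^{(2j+1)/4}.$$
Here $c_j>0$ is rational and so small that $\|g_j(\cdot,0)\|_j<\eta_j$. The function $g_j$ is smooth away from the origin and homogeneous of degree $j+\frac12$. So it is $C^j$ on $\mathbb R^2$.

Starting with $h_{j,-1}=0$, define
$$h_{j,m}=h_{j,m-1}+\delta_m\theta_m,\qquad f_{j,m}(t,w)=g_j(t,h_{j,m}(w)).$$
Choose the rational $\delta_m\in(0,2^{-m}]$ so that $\|f_{j,m}-f_{j,m-1}\|_j<2^{-m}\eta_j$. This norm is computable and tends to $0$ with $\delta_m$, so a search finds such a number. For $m'\ge m\ge0$ we have
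$$\|f_{j,m}\|_j\le3\eta_j,\qquad\|f_{j,m'}-f_{j,m}\|_j\le2^{-m}\eta_j. \tag{6.1}$$

The limit $h_j=\lim_mh_{j,m}$ is continuous and vanishes on $K_j$. On $O'_m$ we have $\sum_{i\le m}\theta_i=1$, and $\theta_i=0$ for $i>m$. Hence
$$h_j=h_{j,m'}>0\quad\text{on }O'_m,\text{ for all }m'\ge m. \tag{6.2}$$

Regard every $h_j$ as a function on $\mathbb R^{P_{n-1,1}}$. By (6.1), the series
$$G_k(t,w)=\sum_{j\ge k}g_j(t,h_j(w))$$
converges uniformly when $t$ and all coordinates of $w$ lie in $[-1,1]$. So $G_k$ is continuous there. Define the table by
$$v_k(t,y)=G_k(t,\operatorname{tr}y)\qquad\text{for }(t,y)\in P_{n,k}.$$
The bounds (6.1) show that it is computable from the presentations.

**Proof of (a).** Let $W_{j,m}$ be the set of $y\in X_n$ that are defined at the constrained coordinates of $O_0,\dots,O_m$ and lie in $O'_m$. It is D-open. On $\mathbb R\times W_{j,m}$, put $T_j(t,y)=f_{j,m}(t,\operatorname{tr}y)$. By (6.2), these functions are smooth and agree on overlaps. So they glue to an element $T_j\in X_{n+1}$.

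Suppose that $y\in\Omega_n$ is defined on all of $P_{n-1,j}$. Since $y$ escapes $K_j$, its restriction lies outside $K_j$, so it lies in some $O'_m$. Thus $T_j(t,y){\downarrow}$. It follows from Lem. 5.2(2) that $T_j$ is total along every $(r,j)$-bounded plot. Locally along such a plot, it is given by $f_{j,m'}$ for all large $m'$. By (CR) and (6.1),
$$|T_j|_j\le3\eta_j. \tag{6.3}$$

Fix $k$. Put $\Psi=\sum_{j\ge k}T_j$ on the set of points of $\mathbb R\times\Omega_n$ at which all the summands are defined. We check convergence and smoothness together.

Let $q$ be a plot with $q(u_0)$ in this set, and let $r\ge0$. By Lem. 5.3, $q$ is $(r,k')$-bounded on a neighbourhood $V$ of $u_0$, for some $k'\ge r$. For $j\ge k'$, the function $T_j\circ q$ is total on $V$, with derivatives up to order $r$ bounded by $3\eta_j$. After shrinking $V$, the finitely many remaining summands are also total and smooth on $V$. So $\Psi\circ q$ is defined and $C^r$ near $u_0$.

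As $r$ was arbitrary, $\Psi$ is a smooth partial function. Hence $\Psi\in X_{n+1}$ by Thm. 4.4. It restricts to $v_k$ on $P_{n,k}$, and (6.3) gives
$$|\Psi|_k\le\sum_{j\ge k}3\eta_j\le\tfrac34\epsilon_k .$$

It remains to approximate $\Psi$. For $m\ge k$, the function $F_m=\sum_{j=k}^mf_{j,m}$ is $C^k$ and depends on $t$ and finitely many coordinates in $P_{n-1,k}$. It satisfies $\|F_m\|_k\le\frac34\epsilon_k$. By the $C^k$ Weierstrass theorem, some polynomial $R_m$ over $\mathbb Q$ in the same variables satisfies $\|R_m-F_m\|_k<2^{-m-2}\epsilon_k$. Then $\|R_m\|_k<\epsilon_k$, so $R_m$ defines a $k$-polynomial $\Psi_m$.

Locally along an $(r,k)$-bounded plot, and for $m'$ large, $\Psi-\Psi_m$ is given by
$$\sum_{j>m}T_j+\sum_{j=k}^m(f_{j,m'}-f_{j,m})+(F_m-R_m).$$
Hence (CR), (6.1) and (6.3) give
$$|\Psi-\Psi_m|_k\le\sum_{j>m}3\eta_j+2^{-m}\sum_{j\ge k}\eta_j+2^{-m}\longrightarrow0 .$$

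**Proof of (b).** Suppose that $Y\in\Omega_{n+1}$ agrees with $v_k$ at every point of $P_{n,k}$ where it is defined. Choose $j\ge k$ so large that Lem. 5.4 applies to $Y$ on $S_{n,j}$, and that $K_j$ contains the restriction of a $j$-approximable $y$. Then $Y$ agrees with $v_k$ on all of $P_{n,j}$.

Let $|t|<\epsilon_j$. There are $z_m=(t_m,y_m)\in P_{n,j}$ with $|z_m-(t,y)|_j\to0$. By Lem. 5.2(3), $\operatorname{tr}y_m$ converges uniformly to $\operatorname{tr}y$. Lem. 5.4 and the continuity of $G_k$ now give
$$Y(t,y)=G_k(t,\operatorname{tr}y)=\sum_{i\ge k}g_i(t,a_i),\qquad\text{where }a_i=h_i(\operatorname{tr}y).$$

The left side is smooth in $t$. We have $a_j=0$, so there is a least $l\ge k$ with $a_l=0$. The summands with $i<l$ are smooth. Letting $m\to\infty$ in (6.1), the $i$-th summand has $t$-derivatives up to order $i$ bounded by $3\eta_i$. So the summands with $i>l$ add up to a $C^{l+1}$ function. It follows that $g_l(t,0)=c_l|t|^{l+1/2}$ is $C^{l+1}$ near $0$, which is false. ∎

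## 7 The Complexity of Denotational Equality

### 7.1 Preliminaries

*The analytical hierarchy.* Let $\alpha,\beta$ now range over $2^{\mathbb N}$, and let $\langle\alpha,\beta\rangle$ be their interleaving. For $B\subseteq2^{\mathbb N}$, put
$$B^\dagger=\{\alpha\mid\forall\beta.\ \langle\alpha,\beta\rangle\notin B\}.$$
The $\Pi^1_1$ sets are the sets $B^\dagger$ with $B\in\Pi^0_2$. The $\Pi^1_{n+1}$ sets are the sets $B^\dagger$ with $B\in\Pi^1_n$. These are the effective (lightface) classes. We refer to [Mos09] for these normal forms and for the hierarchy theorems.

*Oracles as reals.* Put $\hat\alpha=\sum_{i\ge0}2\alpha_i3^{-i-1}$. A program reads $\alpha_0$ from $x=\hat\alpha$ by testing the sign of $x-\frac12$, which is never zero. It then continues with $3x-2\alpha_0$. So any algorithm with oracle $\alpha$ can be run by a rational program with parameter $\hat\alpha$.

### 7.2 Alternating quantifiers

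For $n\ge1$, call $B\subseteq 2^{\mathbb N}$ *$n$-representable* if one can compute from $\alpha$ a table $v^\alpha$ for $X_n$ that is realized when $\alpha\in B$ and refuted when $\alpha\notin B$.

**Lemma 7.1.** *Let $B$ be $n$-representable. From $\alpha$ one can compute presentations of closed sets $K_{\alpha,j}\subseteq\mathbb R^{P_{n-1,j}}$ with the following properties.*

- *If $\alpha\in B^\dagger$, every $y\in\Omega_n$ escapes every $K_{\alpha,j}$.*
- *If $\alpha\notin B^\dagger$, every $K_{\alpha,j}$ contains the restriction of a $j$-approximable element.*

*Proof.* Put $K_{\alpha,j}=\{v_j^{\langle\alpha,\beta\rangle}\mid\beta\in2^{\mathbb N}\}$. It is compact, because computable maps are continuous.

The closure of a box misses this set iff, for each $\beta$, a finite computation shows that $v_j^{\langle\alpha,\beta\rangle}$ lies outside that closure. By compactness of $2^{\mathbb N}$, one bound on the length of the computation then works for all $\beta$. We can search for this bound using $\alpha$, which gives a presentation.

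Let $\alpha\in B^\dagger$ and $y\in\Omega_n$. All the tables $v^{\langle\alpha,\beta\rangle}$ are refuted. So the open sets
$$\{\beta\mid v_j^{\langle\alpha,\beta\rangle}(p)\ne y(p)\},\qquad p\in P_{n-1,j},\ \ y(p){\downarrow},$$
cover $2^{\mathbb N}$. A finite set $F$ of indices $p$ suffices. Then $(y(p))_{p\in F}$ lies outside the compact projection of $K_{\alpha,j}$ to $\mathbb R^F$. Hence $y$ escapes.

If $\alpha\notin B^\dagger$, some table $v^{\langle\alpha,\beta\rangle}$ is realized, which gives the second claim. ∎

**Lemma 7.2.** *For $n\ge1$, every $\Pi^1_n$ set has the form $B^\dagger$ with $B$ $n$-representable.*

*Proof.* Let $B=\{\alpha\mid\forall i\,\exists m.\ Q(\alpha,i,m)\}$ with $Q$ decidable. Define $K_j\subseteq\mathbb R^\emptyset$ to be empty if $\forall i\le j\ \exists m.\ Q(\alpha,i,m)$, and to be the point otherwise. Presentations of these sets are computable from $\alpha$. If $\alpha\in B$, all of them are empty. Otherwise all but finitely many are non-empty. By Prop. 6.1 with $n=0$, the set $B$ is $1$-representable.

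If $B$ is $n$-representable, then Lem. 7.1 and Prop. 6.1 show that $B^\dagger$ is $(n+1)$-representable. The claim follows by induction. ∎

### 7.3 Two programs

Put
$$\kappa=((\mathbf 1\to\mathbf 1)*(\mathbf 1\to\mathbf 1))\to\mathbf 1,\qquad\tau_n=(\kappa*\xi_n)\to\mathbf 1.$$
For $n\ge2$, the simple type $\tau_n$ has order $n+1$.

**Theorem 7.3 (Hardness).** *Let $n\ge1$ and let $A\subseteq2^{\mathbb N}$ be $\Pi^1_n$. There are rational values $\vdash\mathsf L:\tau_n$ and $x:\mathbf{real}\vdash\mathsf M(x):\tau_n$ of $\mathcal L$ such that, for all $\alpha$, we have $[\![\mathsf M(\hat\alpha)]\!]\le[\![\mathsf L]\!]$ and*
$$[\![\mathsf M(\hat\alpha)]\!]=[\![\mathsf L]\!]\iff\alpha\in A.$$

*Proof.* Write $A=B^\dagger$ as in Lem. 7.2, and take $K_{\alpha,1}$ from Lem. 7.1.

There is a rational computation $\mathsf{test}(x,y,i):\mathbf 1$ that, for $x=\hat\alpha$, converges iff $y$ lies in the $i$-th entry of the presentation of $K_{\alpha,1}$. It computes that entry, applies $y$ to the finitely many test points involved, and checks the strict inequalities with $\mathbf{sign}$. It diverges if the entry is padding or a check fails.

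Let $\mathsf{stop},\mathsf{loop}:\mathbf 1\to\mathbf 1$ be the convergent and the divergent thunk. Define
$$\begin{aligned}
\mathsf L&=\lambda\langle e,y\rangle.\ e\langle\mathsf{stop},\mathsf{loop}\rangle;\ e\langle\mathsf{loop},\mathsf{stop}\rangle;\ y\,o_{n-1};\ \mathbf{return}\,\langle\rangle,\\
\mathsf M(x)&=\lambda\langle e,y\rangle.\ \mathsf L\langle e,y\rangle;\ \mathsf{search}\ 0,
\end{aligned}$$
where $\mathsf{search}$ is defined recursively by
$$\mathsf{search}\ i=e\,\langle\lambda\_.\,\mathsf{test}(x,y,i),\ \lambda\_.\,\mathsf{search}\,(i+1)\rangle .$$

Clearly $[\![\mathsf M(\hat\alpha)]\!]\le[\![\mathsf L]\!]$. By monotonicity, $\mathsf L$ converges at $(e,y)$ iff $y\in\Omega_n$ and $e$ is one of two functions. The first converges everywhere. The second, $\mathrm{por}$, converges iff at least one of its two thunks does. The function $\mathrm{por}$ belongs to $[\![\kappa]\!]$, because plots of $[\![\mathbf 1\to\mathbf 1]\!]$ correspond to open sets and $\mathrm{por}$ acts on them by union.

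For the first function, the search converges at once. For $\mathrm{por}$, the least fixed point converges iff some test does, that is, iff $y$ escapes $K_{\alpha,1}$. So the two denotations are equal iff every $y\in\Omega_n$ escapes $K_{\alpha,1}$.

By Lem. 7.1, this holds if $\alpha\in A$. If $\alpha\notin A$, some $1$-approximable $y$ restricts to a point of $K_{\alpha,1}$. This $y$ lies in $\Omega_n$ and does not escape. ∎

**Corollary 7.4.**

1. *For $n\ge1$, denotational equality of closed rational values of type $\tau_n$ is $\Pi^1_n$-hard under many-one reductions. The set of true equations between closed rational values of simple type is therefore not definable in second-order arithmetic.*
2. *There are two closed rational values of type $\tau_3$ for which ZFC proves that their denotations are equal iff every real is constructible. If ZFC is consistent, this equation is independent of ZFC.*

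*Proof.* Given a $\Pi^1_n$ set $N\subseteq\mathbb N$, apply Thm. 7.3 to $A=\{0^i10^\omega\mid i\in N\}$. The corresponding parameters $2\cdot3^{-i-1}$ are rational, so this is a many-one reduction. The hierarchy theorem gives the rest of (1).

The sentence "every real is constructible" is $\Pi^1_3$ [Mos09]. Let $A$ be the set of all $\alpha$ such that this sentence holds, and compare $\mathsf L$ with $\mathsf M(0)$. The programs are constructed from the formula defining $A$, and our proof takes place in ZFC. The sentence is true in the constructible universe and false after adding a Cohen real. ∎

## 8 The Failure of Full Abstraction

### 8.1 Preliminaries

We use two facts from [KM97, Secs. 3 and 4]. Smooth curves in the Fréchet space $C^\infty(\mathbb R^k)$ correspond to smooth functions on $\mathbb R^{1+k}$. A subset of a Fréchet space is open iff its preimage under every smooth curve is open.

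A subset of a Polish space is *analytic* if it is the projection of a Borel subset of a product of Polish spaces. Analytic sets are closed under countable unions. The set of codes of ill-founded trees on $\mathbb N$ is $\Sigma^1_1$, hence $\Pi^1_2$, and its complement is not analytic [Mos09].

### 8.2 No countable family of constants suffices

**Theorem 8.1.** *Let $\mathcal L'$ extend $\mathcal L$ by any set of operations and countably many constants. There are two closed values of $\mathcal L$, of the order-three type $\tau_2$, that have different denotations and are separated by no context of $\mathcal L'$.*

*Proof.* We may assume that $\mathcal L'$ contains all operations. Apply Thm. 7.3 with $n=2$ to the set $A$ of codes of ill-founded trees. Let $E$ be the set of $\alpha$ for which some context separates $\mathsf L$ and $\mathsf M(\hat\alpha)$. Then $E$ is contained in the complement of $A$. We show that $E$ is analytic. The inclusion is then strict, which proves the theorem.

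In a context, replace the hole, the real constants and the operations by variables. Only countably many templates arise in this way. Each denotes a morphism $\Phi(z,\vec x,\vec f)$ into $\mathbb R_\bot$. Since $[\![\mathsf M(\hat\alpha)]\!]\le[\![\mathsf L]\!]$, an instance of the template separates the two values iff
$$\Phi([\![\mathsf L]\!],\vec x,\vec f)\ne\bot\qquad\text{and}\qquad\Phi([\![\mathsf M(\hat\alpha)]\!],\vec x,\vec f)=\bot. \tag{8.1}$$

Each $f_i:\mathbb R^{k_i}\rightharpoonup\mathbb R$ is the lub of a chain of restrictions $f_i|_V$. Here $V$ is a finite union of rational open balls whose closures lie in the domain of $f_i$. By ω-continuity, the first condition in (8.1) holds for suitable such restrictions. By monotonicity, so does the second. Multiplying by a cut-off function shows that $f_i|_V=g_i|_V$ for some $g_i\in C^\infty(\mathbb R^{k_i})$.

It therefore suffices to fix a template and sets $V_i$, for which there are countably many choices. We let $\rho=(\vec x,\vec g)$ range over the separable Fréchet space
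$$\mathcal E=\mathbb R^l\times\prod_iC^\infty(\mathbb R^{k_i}),$$
and write $\Phi_\rho(z)=\Phi(z,\vec x,(g_i|_{V_i})_i)$. Restriction to $V_i$ sends smooth curves to plots. Since $\Phi$ and $[\![\mathsf M]\!]$ are smooth, the sets
$$U_1=\{\rho\mid\Phi_\rho([\![\mathsf L]\!])\ne\bot\},\qquad U_2=\{(x,\rho)\mid\Phi_\rho([\![\mathsf M(x)]\!])\ne\bot\}$$
have open preimages under all smooth curves. So they are open in $\mathcal E$ and in $\mathbb R\times\mathcal E$, respectively. Hence
$$\{(\alpha,\rho)\mid\rho\in U_1,\ (\hat\alpha,\rho)\notin U_2\}$$
is Borel. The set $E$ is a countable union of projections of such sets, so it is analytic. ∎

The same obstruction applies to language features that have no interpretation in the model.

**Corollary 8.2.** *Let $\approx$ be a relation on closed values of type $\tau_2$. Suppose that $\{x\in\mathbb R\mid\mathsf v\approx\mathsf w(x)\}$ is co-analytic for all values $\vdash\mathsf v:\tau_2$ and $x:\mathbf{real}\vdash\mathsf w(x):\tau_2$ of $\mathcal L$. Then $\approx$ is not denotational equality.*

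*Proof.* Otherwise the set $A$ above would be a continuous preimage of a co-analytic set. ∎

For example, this covers contextual equivalence in any larger language, with or without effects, whose contexts $C$ are coded by a Polish space so that the outcome of $C[\mathsf w(x)]$ in $\mathbb R_\bot$ is a Borel function of $(C,x)$.

### 8.3 Sharpness

The order in Thm. 8.1 cannot be lowered.

**Proposition 8.3.** *If an extension contains all operations, the model is fully abstract at every simple type of order at most two.*

*Proof.* We first show that, for simple $\sigma$ of order at most one, every smooth partial map $\mathbb R^k\rightharpoonup[\![\sigma]\!]$ is definable. We use induction on $\sigma$, for all $k$ at once. The base types and products are immediate. For a sum, branch on an operation equal to $1$ and $-1$ on the two open preimages of the summands.

For a function type $\rho\to\sigma'$, the type $\rho$ is definably isomorphic to a finite sum of powers of $\mathbf{real}$. First test the open domain of the map, using an operation with that domain. Then return a function that splits its argument into cases and applies the induction hypothesis for $\sigma'$, with more real variables. Taking $k=0$ shows that every element of $[\![\sigma]\!]$ is definable.

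Now let $\tau$ have order at most two, and let $a\not\le b$ in $[\![\tau]\!]$. By induction on $\tau$, some program converges at $a$ and diverges at $b$. At $\mathbf{real}$, use $z\mapsto1/(z-b)$. At products and sums, project or split into cases. At $\sigma\to\tau'$, choose $x$ with $a(x)\not\le b(x)$. This $x$ is definable, so the program can apply its input to $x$. If $b(x)$ is undefined, we are done. Otherwise we use the induction hypothesis for $\tau'$. ∎

Nor can "countably many" be replaced by "continuum many". For each pair of closed values with $[\![\mathsf v]\!]\not\le[\![\mathsf w]\!]$, Thm. 4.4 supplies a D-open set that contains the first denotation but not the second. Add its partial characteristic function as a constant, and repeat this step ω times. The resulting language has continuum many constants, and the model is fully abstract for it.

## 9 Related Work and Concluding Remarks

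The model and language studied here are those of [Vák20], which builds on [HSV20]. Matache, Moss and Staton [MMS22] generalize the construction to ω-concrete sheaves and prove adequacy at that level. The ωPAP spaces of Huot, Lew, Mansinghka and Staton [HLMS23] are another instance. Both works keep the order as additional structure. Lucatelli Nunes and Vákár [LV22] prove AD correct using ω-cpos alone, so the diffeology can be dropped from that proof. Thm. 4.4 shows that, in defining the model, one can instead drop the order.

Automatic continuity goes back to Myhill and Shepherdson [MS55]. Recovering the order from the open sets is familiar from synthetic and topological domain theory [BSS07], and the deduction of ω-continuity in Lem. 4.2 is the standard one. Our contribution there is that splicing makes this reasoning apply to all the diffeological types.

Plotkin's full abstraction theorem [Plo77] extends to recursive types [Mül08]. For interval-valued reals, Escardó [Esc97] obtains universality from parallel operations and an existential quantifier. Thm. 8.1 shows that the smooth model admits no comparable repair. The two calls to $e$ in $\mathsf L$ are borrowed from Plotkin's tests for parallel-or. His argument alone gives a failure that disappears once parallel-or is added.

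That each type level can add a function quantifier is known for the hereditarily total continuous functionals, from Kreisel [Kre59] and Normann [Nor80]; see also Schröder and Selivanov [SS13]. Our alternation is modelled on theirs. In that setting the complicated condition is totality. Here all functionals are partial and may have very small domains, so the complexity has to be carried by the smoothness of a germ, which requires Secs. 5 and 6. Endrullis, Hendriks and Bakhshi [EHB12] obtain hardness for the whole analytical hierarchy for stream specifications, by quantifying over their models. Our result concerns the denotations of ordinary programs in one fixed model.

None of this affects the correctness theorem for AD in [Vák20], or the soundness of the model for proving contextual equivalences. We have proved lower bounds only, and we do not know whether equality at $\tau_n$ is itself $\Pi^1_n$. We also leave open whether full abstraction can be reached by adding uncountably many constants whose types have bounded order.
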